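\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The supplier's guaranteed profit\\ in distribution chains with hidden cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-period distribution chains in which $n$ non-competing retailers can pool their orders without the supplier's knowledge. Guardiola, Meca and Timmer studied the associated cooperative game for a given quantity discount schedule and left the choice of the schedule open. We let the supplier post one schedule, knowing the retailers' price functions but not their partition into purchasing groups. In the worst case over price functions, the share of the optimal chain profit that he can guarantee is exactly $1/n$. It is exactly $1/(1+\frac12+\dots+\frac1n)$ for identical retailers, and $1/(\ln n+\ln\ln n+1+o(1))$ for retailers that differ only in market size. The first two bounds are approached in chains where the minimal-gain-per-capita solution gives the supplier almost the entire profit. For identical retailers with a fixed concave revenue function, the guaranteed share converges, as $n$ grows, to the share earned by the best constant wholesale price.
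\end{abstract}

\section{Introduction}

A quantity discount gives retailers a reason to order together. Guardiola, Meca and Timmer \cite{GMT} model this by a chain in which all orders pass through a warehouse. The supplier sees the size of each order, but not the group of retailers behind it. For a given wholesale price schedule they define a cooperative game, the RS-game, and show that its core is nonempty. They also show that every core-allocation is obtained by selling each retailer its efficient quantity at a personal price. Finally, they propose a core-allocation that rewards the supplier, the minimal-gain-per-capita (mgpc) solution.

These results rely on a binding agreement in which the supplier deals with each retailer separately. It is natural to ask whether they can be strengthened, so that the supplier obtains a comparable payoff just by posting a suitable schedule. This is a form of the second topic for further research in \cite{GMT}, an endogenous wholesale price function. The difficulty is the one created by the warehouse: the schedule has to work whichever groups the retailers form.

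In this paper we determine how far such a strengthening can go. The supplier knows the price function of each retailer and posts one schedule. The retailers are partitioned into groups, and each group places an order that maximizes its joint profit. The supplier's \emph{guarantee} is the profit that he can secure against all partitions. With $H_n=1+\frac12+\dots+\frac1n$, the infimum of the ratio between this guarantee and the optimal chain profit is as follows.
\begin{center}
\begin{tabular}{l|c}
\hline
the $n$ retailers & worst-case share \\ \hline
are identical & $1/H_n$ \\
differ only in market size & $1/(\ln n+\ln\ln n+1+o(1))$ \\
form sets of $n_1,\dots,n_m$ identical retailers & $1/(H_{n_1}+\dots+H_{n_m})$ \\
are arbitrary & $1/n$ \\ \hline
\end{tabular}
\end{center}
The last line says that, in the worst case, no schedule improves on a fixed fee aimed at the most profitable retailer. The bounds $1/n$ and $1/H_n$ are approached in RS-situations whose mgpc-solution gives the supplier almost everything. So they are also the exact fractions of his mgpc-payoff that he can always secure without an agreement.

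The extensions of \cite{GMT} to several suppliers \cite{GMP} and to agricultural chains \cite{BGM} keep the schedule fixed. Closer to our question is the literature on nonlinear pricing \cite{MR}, where it is a familiar idea that arbitrage pushes a seller towards linear prices. Alger \cite{Al} studies how multiple and joint purchases restrict a monopolist. Jeon and Menicucci \cite{JM} show that a buyer coalition does not hurt the seller in their model, because it forms under asymmetric information. Aggarwal et al.\ \cite{ABGP} look for mechanisms that perform well for every partition of the buyers among intermediaries. They obtain constant-factor guarantees for unit-demand buyers with independent values that satisfy a regularity condition. Logarithmic revenue guarantees against colluding bidders appear in \cite{MV}. To our knowledge, the worst case of a quantity schedule over all purchasing groups has not been determined before.

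We borrow three tools. The correspondence between menus and lotteries over posted prices is standard in screening \cite{My}. Lotteries that weight a price $z$ by $1/z$ are used in robust pricing, for instance in \cite{EM}. Our worst-case chains are assembled from a logarithmic revenue function like the one in \cite[Theorem 12]{CJK}, where an equation of the form $\rho-\ln\rho=1+\ln n$ also occurs.

Our contribution has two parts. First, we reduce the worst case over all price functions exactly to a finite zero-sum game that involves only the retailers' sizes. Second, we analyze this game by constructing random partitions against which no fee does well. We also obtain a bound for each fixed concave revenue function: with many identical retailers, quantity discounts guarantee asymptotically no larger share than a constant price.

The paper is organized as follows. Section \ref{SecPre} recalls RS-games, and section \ref{SecModel} defines the guarantee. The finite game is studied in section \ref{SecFee}, and the reduction is proved in section \ref{SecMain}. Section \ref{SecShares} derives the worst-case shares and compares them with the core. Section \ref{SecConcl} contains final remarks.

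\section{Preliminaries on RS-games\label{SecPre}}

The retailers form the set $N=\{1,\dots,n\}$, the supplier is player $0$, and $S_0=S\cup\{0\}$ for $S\subseteq N$. A \emph{chain} $(N_0,c,P)$ consists of a unit production cost $c$ and price functions $P=(p_1,\dots,p_n)$. Each $p_i:\mathbb{R}_+\to\mathbb{R}$ is continuous and nonincreasing, satisfies $p_i(0)>c$, and takes the value $c$. Let $\bar q_i$ be the smallest quantity at which it does so. The \emph{revenue function} (net of production cost) and the \emph{size} of retailer $i$ are
\[
R_i(q)=(p_i(q)-c)q,\qquad d_i=\max_{q\ge0}R_i(q)>0 .
\]
A maximizer $q_i^c$ is an \emph{efficient quantity}. We write $d(S)=\sum_{i\in S}d_i$ and $q_S=\sum_{i\in S}q_i$.

A \emph{schedule} is a continuous nonincreasing function $w:\mathbb{R}_+\to(c,\infty)$. An order of $Q$ units costs $w(Q)$ per unit, so it gives the supplier the profit
\[
T(Q)=(w(Q)-c)Q .
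\]
If $w(0)<p_i(0)$ for all $i\in N$, then $(N_0,c,w,P)$ is an \emph{RS-situation}. Its \emph{RS-game} has $v(S_0)=d(S)$ and
\[
v(S)=\max\Big\{\sum_{i\in S}R_i(q_i)-T(q_S)\ \Big|\ q\in\mathbb{R}_+^S,\ p_i(q_i)\ge w(q_S)\text{ for all }i\in S\Big\}
\]
for $S\subseteq N$. Thus the optimal chain profit $v(N_0)=d(N)$ does not depend on $w$.

By \cite[Theorem 5.1]{GMT}, a vector $x\in\mathbb{R}^{N_0}$ lies in the core if and only if its coordinates sum to $d(N)$, $x_i\le d_i$ for all $i\in N$, and $\sum_{i\in S}x_i\ge v(S)$ for all $S\subseteq N$. The \emph{mgpc-solution} $\xi(v)$ is the core-allocation with
\[
\xi_0(v)=n\beta,\qquad \xi_i(v)=d_i-\beta\ \ (i\in N),\qquad
\beta=\min_{\emptyset\ne S\subseteq N}\frac{d(S)-v(S)}{|S|}.
\]

\section{Schedules under hidden cooperation\label{SecModel}}

From now on the supplier chooses $w$. We allow him to price some retailers out of the market, so we do not require $w(0)<p_i(0)$. A coalition $S\subseteq N$ chooses an order $q\in\prod_{i\in S}[0,\bar q_i]$ that maximizes $\sum_{i\in S}R_i(q_i)-T(q_S)$. There are two reasonable conventions on the orders that it may use.
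\begin{description}
\item[(NL)] Only \emph{no-loss} orders are feasible, that is, $p_i(q_i)\ge w(q_S)$ whenever $q_i>0$. In an RS-situation this is the feasible set of \cite{GMT}.
\item[(U)] All orders in $\prod_{i\in S}[0,\bar q_i]$ are feasible, because members can compensate each other.
\end{description}
All results hold under either convention, except theorem \ref{ThPrior}, which assumes (U). In both cases the feasible set is compact and contains $0$. Hence optimal orders exist, and the optimal profit $v_w(S)$ is nonnegative. Let $\Pi_w(S)$ be the smallest value of $T(q_S)$ over the optimal orders of $S$.

\begin{definition}
The supplier's \emph{guarantee} in the chain $(N_0,c,P)$ is
\[
G=\sup_w\ \min_{\cS}\ \sum_{S\in\cS}\Pi_w(S),
\]
where $w$ ranges over all schedules and $\cS$ over all partitions of $N$.
\end{definition}

The partition describes which retailers are able to order together. Ties are broken against the supplier in this definition, but our upper bounds are proved for every selection of optimal orders. The next example shows that $G$ can be small even with linear price functions.

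\begin{example}
\label{ExLinear}
Let $\lambda\ge2$, $a_i=\lambda^{-i}$ and $p_i(q)=c+a_i-a_i^2q/4$. Then $d_i=1$, $q_i^c=2/a_i$ and $p_i(q_i^c)=c+a_i/2$. Fix a schedule and an optimal order for each retailer on its own. If all these orders are zero, the partition into singletons gives the supplier nothing. Otherwise let $j$ be the last retailer with a positive order $Q$. Then $w(Q)\le p_j(Q)\le c+a_j$.

Coalition $\{1,\dots,j\}$ can order $Q$ for retailer $j$ and $q_i^c$ for each $i<j$. The unit price is at most $w(Q)$, so this is a no-loss order, and its profit is at least
\[
\sum_{i<j}\Big(1-\frac{2a_j}{a_i}\Big)\ge j-1-\frac{2}{\lambda-1}.
\]
The revenue of this coalition never exceeds $j$. So an optimal order leaves at most $1+2/(\lambda-1)$ to the supplier. The retailers after $j$ order nothing when alone. Therefore $G\le(\lambda+1)/(\lambda-1)$, whereas $v(N_0)=n$.
\end{example}

The retailers in this example operate at very different prices. To describe chains with more regularity we use the following notion.

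\begin{definition}
A nonempty set $C\subseteq N$ is a \emph{class} if there is a function $\varphi$ such that $p_i(q)=c+\varphi(q/d_i)$ for all $i\in C$ and $q\ge0$.
\end{definition}

The members of a class differ only in market size. Every set of identical retailers is a class, and so is every singleton. For a class we put $R(y)=y\varphi(y)$ and let $\bar y$ be the smallest zero of $\varphi$. Then $\max R=1$, $R_i(q)=d_iR(q/d_i)$ and $\bar q_i=d_i\bar y$. An order of a coalition inside a class is \emph{proportional} if $q_i=d_iy$ for some $y\in[0,\bar y]$. All members then have the same margin. Hence a proportional order with nonnegative profit is a no-loss order.

\section{The fee game\label{SecFee}}

Let $C$ be a set of retailers. In the \emph{fee game} on $C$ the supplier picks a fee $z>0$ and an opponent picks a partition $\cS$ of $C$. The supplier receives $z\,k_z(\cS)$, where $k_z(\cS)$ is the number of coalitions $S\in\cS$ with $d(S)\ge z$. Every fee is weakly dominated by one of the finitely many numbers $d(S)$. So the game has a value $\gamma(C)$ in mixed strategies, which depends only on the sizes.

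For a distribution $\sigma$ over partitions of $C$, and for a finitely supported measure $\mu$ on $(0,\infty)$, write
\[
\Gamma(C,\sigma)=\max_{z>0}\ z\,\E_\sigma k_z(\cS),\qquad F_\mu(y)=\sum_{z\le y}z\,\mu(z).
\]
We have
\begin{equation}
\sum_{S\in\cS}F_\mu(d(S))=\sum_z\mu(z)\,z\,k_z(\cS). \label{EqSwap}
\end{equation}
The minimax theorem therefore gives
\begin{equation}
\gamma(C)=\max_\mu\ \min_{\cS}\sum_{S\in\cS}F_\mu(d(S))=\min_\sigma\ \Gamma(C,\sigma), \label{EqValue}
\end{equation}
where $\mu$ ranges over probability measures. Note that $0<\gamma(C)\le d(C)$, and that scaling all sizes scales $\gamma(C)$ by the same factor.

\begin{lemma}
\label{LemEqual}
If all $n$ retailers have the same size, then $\gamma(N)=d(N)/H_n$.
\end{lemma}

\begin{proof}
We may assume $d_i=1$. For $\mu(k)=1/(kH_n)$, $k=1,\dots,n$, we have $F_\mu(k)=k/H_n$. Every partition then yields $n/H_n$, so $\gamma(N)\ge n/H_n$.

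For the converse, put $m_k=1/(k(k+1))$ for $k<n$ and $m_n=1/n$. Let $\cS_k$ consist of $\lfloor n/k\rfloor$ coalitions of size $k$ and, if $k$ does not divide $n$, one coalition of size $n\bmod k$. Let $J_k=\{j\mid k<j\le n,\ n\bmod j=k\}$, and define $\lambda_n,\dots,\lambda_1$ successively by
\[
\lfloor n/k\rfloor\lambda_k+\sum_{j\in J_k}\lambda_j=m_k .
\]
We show by downward induction that $\lambda_k\ge0$. Clearly $\lambda_n=1/n$. Let $k<n$ and $j\in J_k$. Then $j<n$ and $\lfloor n/j\rfloor=(n-k)/j$, so the induction hypothesis gives
\[
\lambda_j\le\frac{m_j}{\lfloor n/j\rfloor}=\frac1{(j+1)(n-k)}\le\frac1{(k+1)(n-k)} .
\]
The numbers $(n-k)/j$, $j\in J_k$, are distinct positive integers below $(n-k)/k$. Hence $|J_k|\le(n-k)/k$, which gives $\sum_{j\in J_k}\lambda_j\le m_k$ and $\lambda_k\ge0$.

If each $\cS_j$ has weight $\lambda_j$, the coalitions of size $k$ have total weight $m_k$. Counting retailers gives $n\sum_j\lambda_j=\sum_kkm_k=H_n$. So we may choose $\cS_j$ with probability $n\lambda_j/H_n$. The expected number of coalitions of size at least $k$ is then $(n/H_n)\sum_{j\ge k}m_j=n/(kH_n)$. By (\ref{EqValue}), $\gamma(N)\le n/H_n$.
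\end{proof}

Equal sizes are not the worst case. Define
\[
\kappa_n=\sup\Big\{\frac{d(N)}{\gamma(N)}\ \Big|\ d_1,\dots,d_n>0\Big\}.
\]

\begin{example}
Let $n=2$ and $d_1\ge d_2$. If the retailers stay apart with probability $t$, then $\Gamma=\max\{(1+t)d_2,\ d_1,\ (1-t)(d_1+d_2)\}$. Minimizing over $t$ gives
\[
\frac{d(N)}{\gamma(N)}=\min\Big\{1+\frac{d_2}{d_1},\ 1+\frac{d_1}{2d_2}\Big\}.
\]
Thus $\kappa_2=1+1/\sqrt2>H_2$, attained at $d_1=\sqrt2\,d_2$.
\end{example}

The next theorem shows that $\kappa_n-H_n$ tends to infinity.

\begin{theorem}
\label{ThKappa}
Let $\rho_n\ge1$ solve $\rho-\ln\rho=1+\ln n$. Then $\kappa_n\le\rho_n$ for all $n$, and $\rho_n-\kappa_n\to0$. Consequently $\kappa_n=\ln n+\ln\ln n+1+o(1)$.
\end{theorem}

\begin{proof}
Write $D=d(N)$ and $\gamma=\gamma(N)$, and let $\sigma$ be optimal in (\ref{EqValue}). Then
\[
D=\int_0^D\E_\sigma k_z(\cS)\,dz\le\int_0^D\min\{n,\gamma/z\}\,dz=\gamma\big(1+\ln(nD/\gamma)\big).
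\]
Since $\rho-\ln\rho$ increases on $[1,\infty)$, it follows that $D/\gamma\le\rho_n$.

For the lower bound, fix $\eps\in(0,1)$ and now put $D=\rho_n-\eps$. For large $n$ we construct sizes with $d(N)=D$ and $\gamma(N)\le1$. Let $\alpha=(1+2\ln D)/D$. This tends to $0$, and we take $n$ so large that $1/D\le\alpha\le1/2$.

\emph{The sizes.} Define
\[
s_0=\frac1D,\qquad \frac1{s_i}=\frac1{s_{i-1}}+1-\alpha+s_{i-1}\quad(i\ge1).
\]
The sequence $s_i$ decreases, and $D+(1-\alpha)i\le1/s_i\le D+i$. In particular $\sum_{i\ge1}s_i^2\le1/((1-\alpha)D)$. Moreover
\[
(1-\alpha+s_i)s_i=\frac{s_i}{s_{i+1}}-1\ge\ln\frac{s_i}{s_{i+1}} .
\]
Summing over $i=1,\dots,n$ gives
\[
(1-\alpha)\sum_{i=1}^ns_i\ge\ln\frac{(1-\alpha)n}{D+1}-\frac1{(1-\alpha)D}=\ln n-\ln D-o(1).
\]
By the equation for $\rho_n$, we have $(1-\alpha)D=D-1-2\ln D=\ln n-\ln D-\eps+o(1)$. Hence $\sum_{i=1}^ns_i\ge D$ for large $n$, and we can choose sizes $0<d_i\le s_i$ with sum $D$.

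\emph{The random partition.} Represent the retailers by consecutive arcs of lengths $d_i$ on a circle of length $D$. Let $\nu$ be the measure on $[1/D,D]$ with density $1/(z^2\lfloor D/z\rfloor)$ and an additional atom of mass $1/D$ at $D$. Since $\lfloor D/z\rfloor\ge D/(2z)$, its total mass is at most $(4\ln D+1)/D\le2\alpha\le1$.

Draw $z$ according to $\nu$, and place $\lfloor D/z\rfloor$ consecutive windows of length $z$ on the circle, starting at a uniformly random point. With the remaining probability, place no windows. Retailers whose arcs lie inside the same window form a coalition. Every other retailer is \emph{left out} and stays alone.

For $1/D\le y\le D$, the expected number of windows of length at least $y$ is $\int_y^Dz^{-2}\,dz+1/D=1/y$. In particular, the expected number of windows is $D$. A window of length $z$ contains arc $i$ with probability $(z-d_i)/D$. So arc $i$ lies inside some window with probability
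\[
\int_{1/D}^D\frac{z-d_i}{Dz^2}\,dz+\frac{D-d_i}{D^2}=\alpha-d_i .
\]
Thus retailer $i$ is left out with probability $1-\alpha+d_i\le1-\alpha+s_{i-1}$.

If $y\ge1/D$, every coalition of size at least $y$ comes from a window of length at least $y$, so $\E k_y\le1/y$. If $y<1/D$, let $r$ be the largest index in $\{0,\dots,n\}$ with $s_r\ge y$. Only the retailers $1,\dots,r$ can have size at least $y$, so
\[
\E k_y\le D+\sum_{i=1}^r(1-\alpha+s_{i-1})=\frac1{s_r}\le\frac1y .
\]
Hence $\gamma(N)\le1$ and $\kappa_n\ge\rho_n-\eps$. The final formula follows from $\rho_n=1+\ln n+\ln\rho_n$ and $\rho_n/\ln n\to1$.
\end{proof}

\section{The supplier's guarantee\label{SecMain}}

In this section we show that, for given classes and sizes, the worst-case guarantee is the largest value of the fee game on a single class. We begin with the schedule that secures this amount. The supplier does not randomize: a menu of two-part tariffs takes the place of his mixed strategy.

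\begin{theorem}
\label{ThLower}
Let $(N_0,c,P)$ be a chain and $C$ a class. Then $G\ge\gamma(C)$. It suffices to use schedules for which $T$ is increasing, concave and piecewise linear, and $w(0)<p_i(0)$ for all $i\in C$.
\end{theorem}

\begin{proof}
Let $\mu$ be optimal in (\ref{EqValue}), with atoms $z_1<\dots<z_k$ of positive masses $\mu_1,\dots,\mu_k$. Fix $\eps\in(0,1/3)$. The function $\pi(t)=\max_{0\le y\le\bar y}(R(y)-ty)$ is continuous and nonincreasing, with $\pi(0)=1$ and $\pi(\varphi(0))=0$. So there are numbers $\varphi(0)>t_0>\dots>t_k>0$ with
\[
\pi(t_l)=\eps+(1-2\eps)(\mu_1+\dots+\mu_l),\qquad l=0,\dots,k .
\]
Put $f_l=(1-3\eps)\sum_{h\le l}z_h\mu_h$, so that $f_0=0$, and define
\[
T(Q)=\min_{0\le l\le k}(f_l+t_lQ).
\]
Then $w(Q)=c+T(Q)/Q$, with $w(0)=c+t_0$, is a schedule of the stated kind.

First let $B\subseteq C$ be nonempty, and maximize $J(q)=\sum_{i\in B}R_i(q_i)-T(q_B)$ over $\prod_{i\in B}[0,\bar q_i]$. Interchanging the two maximizations gives
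\[
\max J=\max_lg_l,\qquad\text{where } g_l=d(B)\pi(t_l)-f_l .
\]
The maximum is positive and is attained by a proportional order $q^*$, which is therefore a no-loss order. If $z_h\le d(B)$, then
\[
g_h-g_{h-1}=\mu_h\big((1-2\eps)d(B)-(1-3\eps)z_h\big)>0 .
\]
Let $q$ be any maximizer of $J$, and choose $l$ with $T(q_B)=f_l+t_lq_B$. Then $J(q)\le g_l$, so $l$ maximizes $g_l$. By the last display, $l\ge h$ whenever $z_h\le d(B)$. Hence every maximizer of $J$ satisfies
\begin{equation}
T(q_B)\ge f_l\ge(1-3\eps)F_\mu(d(B)). \label{EqPay}
\end{equation}

Next let $S\subseteq N$ with $S\cap C=B$, and let $q$ be an optimal order of $S$. Suppose that $T(q_S)<(1-3\eps)F_\mu(d(B))$. Since $T$ is increasing, (\ref{EqPay}) shows that $q_B<q_B^*$ and that the restriction $q|_B$ does not maximize $J$. Replace $q|_B$ by $q^*$. The new total is at least $\max\{q_S,q_B^*\}$, so the new order is feasible under either convention. By concavity, $T$ increases by at most $T(q_B^*)-T(q_B)$. The profit of $S$ therefore increases by at least $J(q^*)-J(q|_B)>0$, a contradiction.

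We conclude that $\Pi_w(S)\ge(1-3\eps)F_\mu(d(S\cap C))$ for all $S$. Every partition of $N$ induces a partition of $C$, so $G\ge(1-3\eps)\gamma(C)$. Now let $\eps\to0$.
\end{proof}

The upper bounds rest on two lemmas. The first one reduces the problem of a coalition inside a class to a single variable.

\begin{lemma}
\label{LemProp}
Let $C$ be a class with $R$ concave on $[0,\bar y]$, and let $\emptyset\ne B\subseteq C$. Then every order of $B$ has revenue at most $d(B)R(q_B/d(B))$, and
\[
v_w(B)=\max_{0\le Q\le d(B)\bar y}\big\{d(B)R(Q/d(B))-T(Q)\big\}.
\]
\end{lemma}

\begin{proof}
The first claim is Jensen's inequality, and proportional orders attain equality. The displayed maximum is nonnegative, so the proportional order that attains it is feasible.
\end{proof}

The second lemma turns the incentive constraints of the coalitions into a strategy for the fee game. In its applications, $T_B$ is the supplier's profit from an order and $x_B$ is the revenue of $B$ per unit of size.

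\begin{lemma}
\label{LemIC}
Let $C$ be a set of retailers, $\ell=\ln(d(C)/\min_{i\in C}d_i)$ and $\eta,\delta\ge0$. Suppose that numbers $x_B\in[0,1]$ and $T_B$, for $\emptyset\ne B\subseteq C$, satisfy
\begin{itemize}
\item[(a)] $T_B\le d(B)x_B+\delta$;
\item[(b)] $T_B\le T_A+d(B)\big(x_B-x_A+\eta\ln\frac{d(B)}{d(A)}\big)+\delta$ whenever $d(A)\le d(B)$.
\end{itemize}
Then every distribution $\sigma$ over partitions of $C$ satisfies
\[
\E_\sigma\sum_{B\in\cS}T_B\le(1+\eta\ell)\,\Gamma(C,\sigma)+|C|2^{|C|}\delta .
\]
\end{lemma}

\begin{proof}
List the nonempty subsets of $C$ as $B_1,B_2,\dots$ in nondecreasing order of $z_k=d(B_k)$. Put
\[
a_k=x_{B_k}+\eta\ln(z_k/z_1),\qquad y_0=0,\qquad y_k=\max\{a_1,\dots,a_k\}.
\]
We claim that
\[
T_{B_k}\le\sum_{h\le k}z_h(y_h-y_{h-1})+k\delta .
\]
For $k=1$ this is (a). For $k>1$ choose $h<k$ with $a_h=y_{k-1}$. By (b),
\[
T_{B_k}\le T_{B_h}+z_k(a_k-a_h)+\delta\le T_{B_h}+z_k(y_k-y_{k-1})+\delta .
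\]
The claim follows by induction, because $y_k$ is nondecreasing.

Let $\mu$ be the sum of the point masses $y_k-y_{k-1}$ at $z_k$. Its total mass is at most $1+\eta\ell$, and $T_B\le F_\mu(d(B))+2^{|C|}\delta$ for all $B$. Sum over $B\in\cS$, apply (\ref{EqSwap}) and take expectations.
\end{proof}

For a class with $R$ concave on $[0,\bar y]$, let $R'$ be the right derivative and define
\[
\eta(R)=\sup_{0<y<\bar y}yR'(y)\in(0,1].
\]
Integrating $R'(y)\le\eta(R)/y$ gives
\begin{equation}
R(y/r)\ge R(y)-\eta(R)\ln r\qquad(0\le y\le\bar y,\ r\ge1). \label{EqLog}
\end{equation}

\begin{theorem}
\label{ThConcave}
Let $N$ be a class with $R$ concave on $[0,\bar y]$. Put $\eta=\eta(R)$ and $\ell=\ln(d(N)/\min_id_i)$.
\begin{itemize}
\item[(i)] The supremum of the guarantees of constant schedules is $\eta\,d(N)$.
\item[(ii)] For every schedule, every selection of optimal orders and every distribution $\sigma$ over partitions, the supplier's expected profit is at most $(1+\eta\ell)\Gamma(N,\sigma)$. In particular,
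\[
\gamma(N)\le G\le(1+\eta\ell)\,\gamma(N).
\]
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Under $w\equiv c+t$, in any coalition, retailer $i$ orders $d_iy$ for some maximizer $y$ of $R(y)-ty$. Then $R'\ge t$ on $(0,y)$, so $ty\le\eta$. Conversely, if $0<t<R'(y_0)$, every maximizer is at least $y_0$, and the supplier earns at least $ty_0d(N)$.

$(ii)$ Let the selected order of $B$ have total $Q_B$ and revenue $d(B)x_B$, and put $T_B=T(Q_B)$. Condition (a) of lemma \ref{LemIC} holds with $\delta=0$, because $v_w(B)\ge0$. If $d(A)\le d(B)$, then lemma \ref{LemProp} and (\ref{EqLog}) give
\[
d(B)x_B-T_B\ge d(B)R\Big(\frac{Q_A}{d(B)}\Big)-T_A\ge d(B)\Big(x_A-\eta\ln\frac{d(B)}{d(A)}\Big)-T_A .
\]
This is (b) with $\delta=0$, and lemma \ref{LemIC} gives the first statement. The bounds on $G$ follow from theorem \ref{ThLower} and an optimal $\sigma$ in (\ref{EqValue}).
\end{proof}

The two bounds on $G$ approach each other as $\eta\to0$. Every $\eta\in(0,1)$ occurs. Indeed, put $b_\eta=\eta e^{1/\eta-1}$ and
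\begin{equation}
R^\eta(y)=\left\{
\begin{array}{ll}
y, & 0\le y\le\eta,\\
\eta\,(1+\ln(y/\eta)), & \eta\le y\le b_\eta,\\
2-y/b_\eta, & y\ge b_\eta .
\end{array}\right. \label{EqFamily}
\end{equation}
This function is concave, has maximum $1$ at $b_\eta$, and has slope at least $-1/b_\eta$ everywhere. The function $\varphi(y)=R^\eta(y)/y$, with $\varphi(0)=1$, is continuous and nonincreasing, and $\bar y=2b_\eta$. Finally, $\eta(R^\eta)=\eta$.

We can now prove the main result. It shows that the supplier may gain nothing from all classes but one.

\begin{theorem}
\label{ThTight}
Let $c$, sizes $d_1,\dots,d_n>0$, a partition $C_1,\dots,C_m$ of $N$ and $\eps>0$ be given. There is a chain with these sizes, in which each $C_j$ is a class, each $R_i$ is concave and $p_i(0)=c+1$ for all $i$, such that
\begin{itemize}
\item[(i)] $G\le\max_j\gamma(C_j)+\eps$;
\item[(ii)] the schedule $w\equiv c+\frac12$ defines an RS-situation with $v(S)\le\eps\,d(S)$ for all $S\subseteq N$.
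\end{itemize}
\end{theorem}

\begin{proof}
Assume $\eps<1$, and put $D=d(N)$ and $d_*=\min_id_i$. We prove (i) with an error of $\eps$ times a constant that depends only on the sizes. This suffices, because $\eps$ can be decreased.

Class $C_j$ receives the function $R^{\eta_j}$ from (\ref{EqFamily}), where $0<\eta_j<\eps$. Write $b_j=b_{\eta_j}$ and $u_j=\eta_je^{\eps/\eta_j-1}$. Then $u_j\le b_j$, and $R^{\eta_j}(y)\le\eps$ for $y\le u_j$. Since $u_j\to\infty$ as $\eta_j\to0$, we can choose $\eta_1,\eta_2,\dots$ successively so that
\begin{equation}
u_j\ge\frac{2Db_{j-1}}{\eps d_*}\qquad(j\ge2). \label{EqScale}
\end{equation}
In particular $b_1<\dots<b_m$. Statement (ii) follows from $R^\eta(y)\le\eta+y/2$.

To prove (i), fix a schedule and an optimal order for every coalition. Call retailer $i$ \emph{active} if its order as a singleton gives the supplier more than $\eps d_i$. If no retailer is active, the partition into singletons gives him at most $\eps D$. Otherwise let $j$ be the largest index such that $C_j$ contains an active retailer, say $a$. Write $R=R^{\eta_j}$. The order $Q_a$ of this retailer has revenue above $\eps d_a$, so $Q_a>d_au_j$.

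Let $L=C_1\cup\dots\cup C_{j-1}$ and $M=\sum_{i\in L}\bar q_i$. The efficient quantities of $L$ sum to $M/2$. If $j=1$ then $M=0$. Otherwise $M\le2Db_{j-1}$. In both cases
\begin{equation}
M\le\eps d_*u_j . \label{EqM}
\end{equation}
For $\emptyset\ne B\subseteq C_j$, put $B^+=B\cup L$ if $a\in B$, and $B^+=B$ otherwise.

\emph{Step 1: the retailers in $L$ join almost for free.} We claim that
\begin{equation}
v_w(B^+)\ge v_w(B)+d(B^+\setminus B)-\eps D . \label{EqJoin}
\end{equation}
Only the case $a\in B$, $j\ge2$ needs proof. By concavity, the difference $d(B)R(Q/d(B))-d_aR(Q/d_a)$ is nondecreasing in $Q$. Since $Q_a$ is optimal for $\{a\}$, no $Q<Q_a$ is better for $B$ than $Q_a$. So the maximum for $B$ in lemma \ref{LemProp} is attained at some $Q\ge Q_a$, and $Q\ge M$ by (\ref{EqM}).

Let $B^+$ order this same total $Q$. Give the members of $L$ their efficient quantities, and divide the remaining $Q-M/2\ge Q/2$ proportionally within $B$. The members of $B$ face the same unit price as before and sell less, so their margins remain nonnegative. Further, $v_w(B)\ge0$ implies $T(Q)\le d(B)$. By (\ref{EqScale}),
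\[
w(Q)-c\le\frac{d(B)}Q\le\frac D{d_*u_j}\le\frac1{b_{j-1}} .
\]
A retailer $i\in C_h$ with $h<j$ has $p_i(q_i^c)-c=1/b_h\ge1/b_{j-1}$. Hence the order is a no-loss order. The members of $L$ add revenue $d(L)$. By (\ref{EqLog}), the members of $B$ lose at most $d(B)\eta_j\ln2\le\eps D$. This proves (\ref{EqJoin}).

\emph{Step 2: the incentive constraints.} Let the selected order of $B^+$ have total $Q_B$, of which $Y_B$ goes to the members of $B$. Then $0\le Q_B-Y_B\le M$. Let $d(B)x_B$ be the revenue of the members of $B$, and put $T_B=T(Q_B)$. By Jensen's inequality, $x_B\le R(Y_B/d(B))$. The members of $B^+\setminus B$ have revenue at most $d(B^+\setminus B)$, so (\ref{EqJoin}) gives
\begin{equation}
d(B)x_B-T_B\ge v_w(B)-\eps D . \label{EqNear}
\end{equation}
Now let $A\subseteq C_j$ be nonempty with $d(A)\le d(B)$. Then
\begin{eqnarray*}
v_w(B)&\ge&d(B)R(Q_A/d(B))-T_A\\
&\ge&d(B)R(Y_A/d(B))-M/b_j-T_A\\
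&\ge&d(B)\Big(x_A-\eta_j\ln\frac{d(B)}{d(A)}\Big)-\eps D-T_A .
\end{eqnarray*}
The first inequality follows from lemma \ref{LemProp} if $Q_A\le2b_jd(B)$, and otherwise its right-hand side is negative. The second uses that the slope of $R$ is at least $-1/b_j$. The third uses (\ref{EqLog}), (\ref{EqM}) and $u_j\le b_j$. Together with (\ref{EqNear}) and $v_w(B)\ge0$, this shows that (a) and (b) of lemma \ref{LemIC} hold on $C_j$ with $\eta=\eta_j$ and $\delta=2\eps D$.

\emph{Step 3: the partition.} Apply lemma \ref{LemIC} with an optimal $\sigma$. It yields a partition $\cS$ of $C_j$ with
\[
\sum_{B\in\cS}T_B\le\big(1+\eps\ln(D/d_*)\big)\gamma(C_j)+n2^{n+1}\eps D .
\]
Exactly one coalition in $\cS$ contains $a$. So the sets $B^+$, $B\in\cS$, together with the singletons in $C_{j+1}\cup\dots\cup C_m$, form a partition of $N$. None of these singletons is active, so they give the supplier at most $\eps D$ in total. This proves (i).
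\end{proof}

The upper bounds in theorems \ref{ThConcave} and \ref{ThTight} never use that $w$ is nonincreasing. They therefore also hold against continuous schedules with quantity surcharges.

\section{Worst-case shares and the core\label{SecShares}}

We now combine the previous two sections.

\begin{theorem}
\label{ThShares}
Let $n_1+\dots+n_m=n$. The infimum of $G/v(N_0)$ equals
\begin{itemize}
\item[(i)] $1/(H_{n_1}+\dots+H_{n_m})$ over the chains that consist of $m$ sets of identical retailers with $n_1,\dots,n_m$ members;
\item[(ii)] $1/(\kappa_{n_1}+\dots+\kappa_{n_m})$ over the chains that consist of $m$ classes with $n_1,\dots,n_m$ members.
\end{itemize}
In particular, it is $1/H_n$ for identical retailers, $1/\kappa_n$ for a single class, and $1/n$ over all chains with $n$ retailers.
\end{theorem}

\begin{proof}
$(i)$ Theorem \ref{ThLower} and lemma \ref{LemEqual} give $d(C_j)\le H_{n_j}G$ for each set $C_j$. Summing over $j$ proves the lower bound. For tightness, apply theorem \ref{ThTight} with $d_i=H_{n_j}/n_j$ for $i\in C_j$. Then $\gamma(C_j)=1$ for all $j$, and $v(N_0)=\sum_jH_{n_j}$.

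$(ii)$ In the same way, $d(C_j)\le\kappa_{n_j}G$. For tightness, choose sizes with $\gamma(C_j)=1$ and $d(C_j)$ arbitrarily close to $\kappa_{n_j}$, and apply theorem \ref{ThTight}.

The special cases are $m=1$ and $m=n$.
\end{proof}

Dropping the assumption $w(0)<p_i(0)$ is not what drives these values. The chains in theorem \ref{ThTight} have a common value of $p_i(0)$, and for such chains the schedules in theorem \ref{ThLower} define RS-situations. So theorem \ref{ThShares} remains true for chains with a common $p_i(0)$ if only those schedules are allowed that define RS-situations.

The following corollary gives the limit on replacing the personal prices of \cite[Theorem 5.6]{GMT} by a posted schedule.

\begin{corollary}
In every RS-situation, every core-allocation $x$ satisfies $G\ge x_0/n$, and $G\ge x_0/H_n$ if the retailers are identical. Neither factor can be improved, even for the mgpc-solution. More precisely, for all $n$ and $\eps>0$ there is an RS-situation with
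\[
\xi_0(v)\ge(1-\eps)v(N_0)\qquad\text{and}\qquad G\le\Big(\frac1n+\eps\Big)v(N_0),
\]
and there is one with identical retailers in which the same holds with $1/H_n$ in place of $1/n$.
\end{corollary}

\begin{proof}
The first statement follows from $x_0\le v(N_0)$ and theorem \ref{ThShares}. For the second, apply theorem \ref{ThTight} with $d_i=1$ for all $i$, taking $m=n$ and $m=1$ respectively. Part (ii) of that theorem gives $\beta\ge1-\eps$, and part (i) gives the bounds on $G$.
\end{proof}

The chains that approach these bounds depend on $n$. For a fixed concave revenue function, hidden cooperation among many identical retailers removes the advantage of quantity discounts.

\begin{corollary}
Consider $n$ identical retailers with $R$ concave on $[0,\bar y]$. Let $\eta=\eta(R)$ be the share of $v(N_0)$ that the supplier can approach with constant wholesale prices. Then
\[
\eta\le\frac G{v(N_0)}\le\frac{1+\eta\ln n}{H_n}\le\eta+\frac1{H_n}.
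\]
\end{corollary}

\begin{proof}
Apply theorem \ref{ThConcave} with $\ell=\ln n$, and use lemma \ref{LemEqual}.
\end{proof}

For instance, a linear price function has $\eta=\frac12$. The guaranteed share then tends to $\frac12$, although the best schedule against a single retailer secures the whole profit in the limit.

Finally, we show that under (U) the factor $n$ is caused by the supplier's ignorance of the partition. If he knows its distribution, the worst-case loss is only logarithmic, however different the retailers are. For a distribution $\sigma$ over partitions of $N$, define $G_\sigma=\sup_w\E_\sigma\sum_{S\in\cS}\Pi_w(S)$.

\begin{theorem}
\label{ThPrior}
Assume (U). For given sizes and given $\sigma$, the infimum of $G_\sigma$ over all chains with these sizes is $\Gamma(N,\sigma)$. Hence the infimum of $G_\sigma/v(N_0)$ over all chains with $n$ retailers and all $\sigma$ is $1/\kappa_n$. If $\sigma$ is restricted to put all its mass on one partition, this infimum is $1/H_n$.
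\end{theorem}

\begin{proof}
Let $0<f<z$, $t_0=\max_ip_i(0)-c$ and $T(Q)=\min\{t_0Q,\ f+tQ\}$ with $t>0$ small. A coalition with $d(S)\ge z$ earns a positive profit from its efficient quantities. No order with $T(Q)=t_0Q$ has positive profit, so $\Pi_w(S)\ge f$. Letting $f\to z$ and maximizing over $z$ gives $G_\sigma\ge\Gamma(N,\sigma)$. For the converse, let $N$ be a class with the function $R^\eta$, apply theorem \ref{ThConcave}(ii) and let $\eta\to0$.

The value $1/\kappa_n$ now follows from (\ref{EqValue}). For a known partition with $d(S_1)\ge d(S_2)\ge\cdots$, we have $\Gamma=\max_kk\,d(S_k)$, and so $d(N)\le H_n\Gamma$. Equality holds for the partition into singletons with $d_i=1/i$.
\end{proof}

\section{Concluding remarks\label{SecConcl}}

We studied what a supplier can secure by posting one schedule when the retailers' cooperation is hidden from him. For given classes and sizes, the worst-case guarantee is the value of the fee game on the best single class. This gives the shares $1/H_n$, $1/\kappa_n$ and $1/n$ for identical, proportional and arbitrary retailers. Since the mgpc-solution may award the supplier almost the entire profit in the chains that approach $1/H_n$ and $1/n$, the binding agreements of \cite{GMT} cannot in general be replaced by any choice of the wholesale price function.

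Our exact formulas are worst cases over price functions. For an individual chain we give only bounds, and we determined $\kappa_n$ for $n\ge3$ only asymptotically. Questions that remain are: (1) to compute $G$ for a given chain; (2) to find $\kappa_n$ for every $n$; (3) to determine the guarantee when only some purchasing groups can form; (4) to extend the bounds to retailers who compete for customers.

\end{document}
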